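# ON THE LIMITS OF ONLINE MULTIPLE MIRROR DESCENT WHEN STRONG CONVEXITY IS SPREAD OVER ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For smooth and strongly convex costs, taking several mirror descent steps per round is known to give dynamic regret $O(S_T)$, where $S_T$ is the squared path length of the minimizers. We determine how much of this benefit remains when strong convexity holds only on average over time. Each cost is convex and $L$-smooth, with zero gradient at a feasible minimizer, and the average of any $W$ consecutive costs is $\lambda$-strongly convex. For Euclidean geometry, $\kappa=L/\lambda\ge500$ and $W\ge2$, we find the worst-case ratio of the regret to $LS_T$, up to absolute constants, in three settings. First, for Online Multiple Mirror Descent with $M$ steps of size $1/L$ and $W\ge3$, the ratio is $\Theta(\kappa W^2\log 2M)$, so it grows without bound as steps are added. Second, for the best learner with $M$ queries to the current cost, it is $\Theta(\kappa W)$ for every $M$, and one query with periodic averaging attains it. This lower bound uses an adaptive adversary in dimension at least $33\kappa WM$. Third, for the best learner that knows all past costs completely, it is $\Theta(\sqrt\kappa\,W)$, and a randomized learner attains it with one current and one past gradient per round. The upper bounds extend to every smooth and strongly convex regularization function, at a cost polynomial in its condition number.

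## 1 INTRODUCTION

In online convex optimization, a learner picks a decision $x_t$ from a convex set $\mathcal X$ in each round $t$ and then pays a convex cost $f_t(x_t)$. When the environment drifts, the natural benchmark is a sequence of minimizers $x_t^*$ of the individual costs. The *dynamic regret* and the *squared path length* are

$$\mathrm{Reg}_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad S_T=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|^2,$$

where $x_0^*$ denotes the starting point $x_1$.

Suppose that the costs are $L$-smooth and $\lambda$-strongly convex, and that their gradients vanish at the minimizers. Zhang et al. (2017) showed that $O(\kappa)$ gradient steps per round, where $\kappa=L/\lambda$, give regret $O(LS_T)$. They also showed that linear dependence on $S_T$ is unavoidable. The paper *On the Dynamic Regret of Online Multiple Mirror Descent*, cited below as [OMMD], carried the upper bound over to Bregman divergences. In both works, the purpose of the extra steps is to bring the learner close to the current minimizer.

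This requires every single cost to be strongly convex, which often fails. The examples of [OMMD] illustrate the issue. Its regression costs use 20 samples in 3072 dimensions, and its switching costs alternate between two singular quadratics. In the switching example, full curvature appears only after several consecutive costs are added. In adaptive filtering and control, this property is called persistent excitation.

In this work, we ask how far the guarantee of [OMMD] extends to such costs, and whether additional gradient queries can improve it. We assume only that the average of any $W$ consecutive costs is $\lambda$-strongly convex, so $W=1$ is the strongly convex case. The answers for Euclidean geometry, $\kappa\ge500$ and $W\ge2$ are as follows.

| Learner | Worst case of $\mathrm{Reg}_T^d/(LS_T)$ | Further conditions |
|---|---|---|
| OMMD with $M$ steps of size $1/L$ | $\Theta(\kappa W^2\log 2M)$ | $W\ge3$ |
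| Best learner with $M\ge1$ queries to the current cost | $\Theta(\kappa W)$ | lower bound: adaptive adversary, dimension at least $33\kappa WM$ |
| Best learner that knows all past costs | $\Theta(\sqrt\kappa\,W)$ | upper bound: in expectation, with one current and one past gradient per round |

The second row is our main result. For $W=1$, enough queries remove the condition number from the regret. For $W=2$, no dimension-independent number of queries improves on a single query by more than a constant factor, even for least-squares costs and randomized learners. The third row shows that one query to an old cost does gain a factor of order $\sqrt\kappa$.

## 2 MIRROR DESCENT UNDER WINDOWED STRONG CONVEXITY

### 2.1 PRELIMINARIES

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$. A differentiable function $g$ is *$L$-smooth* if $g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y\in\mathbb R^d$. The regularization function $r$ is $L_r$-smooth and $1$-strongly convex on $\mathbb R^d$. Its Bregman divergence is

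$$D(x,y)=r(x)-r(y)-\langle\nabla r(y),x-y\rangle .$$

In the *Euclidean case*, the norm is the Euclidean norm $|\cdot|$, $r=\frac12|\cdot|^2$, and $L_r=1$.

*Definition 1*: A sequence of costs $f_t$ and points $x_t^*\in\mathcal X$ is *admissible* if the following hold.

1. Each $f_t$ is convex and $L$-smooth on $\mathbb R^d$, and $\nabla f_t(x_t^*)=0$.
2. Each average $F$ of $W$ consecutive costs satisfies $F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\lambda D(x,y)$ for all $x,y\in\mathcal X$.

The vanishing gradient is the hypothesis under which [OMMD, Corollary 4] obtains $O(S_T)$. A cost may now have many minimizers. In round $t$, the adversary chooses $f_t$ and a minimizer $x_t^*$, and it may use everything that has happened so far. The point $x_t^*$ is not shown to the learner. Our deterministic upper bounds hold for every choice of minimizers, including the choice with the smallest $S_T$.

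*Definition 2*: An *$M$-query learner* submits $x_t$ and then obtains the value and gradient of $f_t$ at up to $M$ adaptively chosen points of $\mathbb R^d$. It receives no other information about the costs. It may be randomized, and its memory and computation are unlimited.

We write $H_M=\sum_{i=1}^M1/i=\Theta(\log 2M)$.

### 2.2 ALGORITHMS

In round $t$, Online Multiple Mirror Descent (OMMD) with step size $\alpha$ computes

$$y_t^1=x_t,\qquad y_t^{i+1}=\operatorname*{argmin}_{y\in\mathcal X}\Big\{\langle\nabla f_t(y_t^i),y\rangle+\tfrac1\alpha D(y,y_t^i)\Big\},\quad i=1,\dots,M. \tag{1}$$

We write $x_t^+=y_t^{M+1}$. OMMD sets $x_{t+1}=x_t^+$. Unless stated otherwise, $\alpha=1/L$.

With degenerate costs, the iterates of OMMD can circle around the minimizer while hardly approaching it. Our first algorithm turns this movement into progress by averaging over blocks of $W$ rounds.

---
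**Algorithm 1** Averaged OMMD

**Input:** $x_1\in\mathcal X$, $L$, $W$, $M$. In round $t$:

1. Submit $x_t$ and compute $x_t^+$ by equation 1.
2. If $W$ does not divide $t$, set $x_{t+1}=x_t^+$.
3. Otherwise, set $x_{t+1}=\operatorname{argmin}_{x\in\mathcal X}\big\{D(x,x_t^+)+\frac1W\sum_{s=t-W+1}^tD(x,x_s)\big\}$.
---

In the Euclidean case, step 3 returns the midpoint between $x_t^+$ and the mean of the last $W$ decisions.

Our second algorithm also queries one past cost per round. It uses the accelerated mirror method of Auslender & Teboulle (2006), in the form of Tseng (2008, Corollary 1). Given a convex $L$-smooth function $F$ and a point $z\in\mathcal X$, this method uses $n$ gradients of $F$ and returns $z'\in\mathcal X$ such that

$$F(z')\le F(u)+4LD(u,z)/n^2\qquad\text{for all }u\in\mathcal X. \tag{2}$$

---
**Algorithm 2** Mirror Descent with Replay

**Input:** $z_1=z_2=x_1$ and $n=\lceil6\sqrt{\kappa L_r}\rceil$. Divide time into epochs, each consisting of $n$ blocks of $W$ rounds. In epoch $k$:

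1. Submit the decisions of OMMD with $M=1$, restarted from $z_k$.
2. If $k\ge2$, draw a block of epoch $k-1$ uniformly at random at the start of the epoch. Let $F$ be the average of its costs.
3. If $k\ge2$, obtain $z_{k+1}$ by applying the method in equation 2 to $F$ from $z_k$. Spread the $nW$ required gradients of past costs over the epoch, one per round.
---

## 3 THEORETICAL RESULTS

We begin by comparing the progress made in one round with the distance traveled. Strong convexity of the cost is not needed for this.

**Lemma 1** *Let $\pi_t=\frac1L\sum_{i=1}^M\big(f_t(y_t^i)-f_t(x_t^*)\big)$. The update in equation 1 with $\alpha=1/L$ satisfies*

$$D(x_t^*,x_t^+)\le D(x_t^*,x_t)-\pi_t,\qquad \|x_t^+-x_t\|^2\le2H_M\pi_t .$$

The proof is in App. B. The lemma leads to the following two upper bounds.

**Theorem 2** *For every admissible sequence and all $M,W\ge1$:*

*(a) OMMD with $\alpha=1/L$ satisfies $\mathrm{Reg}_T^d\le36\,LL_r^2\,\kappa W^2H_M\,S_T$.*

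*(b) Algorithm 1 satisfies $\mathrm{Reg}_T^d\le36\,LL_r^2\,\kappa W\,S_T$. In particular, this holds with $M=1$.*

Theorem 2 is proved in App. C.

All our lower bounds are for the Euclidean case, with $\mathcal X$ the unit ball, $x_0^*=0$, and $\kappa\ge500$. We call this the *standard setting*. The first lower bound shows that the factor $H_M$ in Theorem 2(a) is necessary.

**Theorem 3** *In the standard setting, let $d=2$, $W\ge3$, $M\ge16$, and $\Gamma=\kappa W^2H_M$. For all $T\ge\Gamma$ and $0<S\le T/\Gamma^2$, there is an admissible sequence with $S_T\le S$ on which OMMD with $\alpha=1/L$ has*

$$\mathrm{Reg}_T^d\ge c\,L\kappa W^2H_M\,S,$$

*where $c>0$ is an absolute constant.*

The proof is in App. E.

*Remark 1.* For $W=1$, increasing $M$ improves the guarantee of OMMD until it reaches $O(LS_T)$. For $W\ge3$, Theorem 3 shows that the worst case tends to infinity with $M$. Section 4 shows that no other constant step size in $(0,2/L)$ avoids the factor $\kappa W^2$.

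Next, we show that Algorithm 1 cannot be improved by any use of additional queries.

**Theorem 4** *In the standard setting, let $W\ge2$, $M\ge1$, $d\ge33\kappa WM$, $T\ge\kappa W$, and $0<S\le T/(\kappa W)^2$. There is a randomized adaptive adversary that always produces an admissible sequence of least-squares costs with $S_T\le S$, and against which every $M$-query learner has*

$$\mathbb E\,\mathrm{Reg}_T^d\ge\frac{L\kappa W}{3500}\,S .$$

Theorem 4 is proved in App. F.

*Remark 2.* The adversary adapts only to the queries of earlier rounds. For each deterministic learner, fixing the adversary's random choices gives a single bad sequence.

*Remark 3.* In the construction, each cost is flat along a random subspace that contains the part of the minimizer still unknown to the learner. Queries can reveal vectors in this subspace, but they cannot tell which one points to the minimizer. Consecutive subspaces form an angle of order $\kappa^{-1/2}$, which supplies the windowed strong convexity. Locating the minimizer would require intersecting two such subspaces, and the earlier one can no longer be queried.

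The next theorem shows that losing access to the earlier cost is indeed the obstacle.

**Theorem 5** *(a) Against every adversary that produces admissible sequences, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Reg}_T^d\le364\,LL_r^{3/2}\sqrt\kappa\,W\;\mathbb E S_T .$$

*(b) In the standard setting, let $d=2$, $W\ge2$, $T\ge\sqrt\kappa W$, and $0<S\le T/(\kappa W^2)$. There is a distribution over admissible sequences with $S_T\le S$ under which every learner has $\mathbb E\,\mathrm{Reg}_T^d\ge L\sqrt\kappa\,WS/530$. This holds even if the learner knows $f_1,\dots,f_{t-1}$ completely when it chooses $x_t$.*

The proof is in App. G.

*Remark 4.* Some condition on the dimension is necessary in Theorem 4. With $d+1$ queries, a learner can reconstruct a quadratic cost exactly, and it can then run Algorithm 2.

Define the *regret coefficient* of a learner as the smallest $\Gamma$ such that $\mathbb E\,\mathrm{Reg}_T^d\le\Gamma LS$ for all $d,\mathcal X,T,S$ and all admissible adversaries with $S_T\le S$. The theorems above, with Proposition 7 covering OMMD for $M<16$, give the following.

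**Corollary 6** *Consider the Euclidean case with $\kappa\ge500$ and $W\ge2$.*

1. *If $W\ge3$, OMMD with $\alpha=1/L$ has regret coefficient $\Theta(\kappa W^2\log2M)$.*
2. *For every $M\ge1$, the best $M$-query learner has regret coefficient $\Theta(\kappa W)$.*
3. *The best learner with complete knowledge of past costs has regret coefficient $\Theta(\sqrt\kappa\,W)$.*

## 4 AN EXACTLY SOLVABLE EXAMPLE

In place of numerical experiments, we compute the regret of OMMD on one sequence for all step sizes in $(0,2/L)$ and all $M$. Identify $\mathbb R^2$ with $\mathbb C$, and put

$$\omega=\frac{\sqrt{270/\kappa}}{W},\qquad a_t=e^{\mathrm i\omega t}. \tag{3}$$

Let $f_t(x)=\frac L2(\langle a_t,x\rangle-\varepsilon)^2$ and $x_t^*=\varepsilon a_t$. The minimizers of $f_t$ form a tangent line to the circle of radius $\varepsilon$, and this line rotates slowly.

**Proposition 7** *In the standard setting with $d=2$ and $W\ge2$, let $0<\alpha<2/L$, $M\ge1$, and $\gamma=1-(1-\alpha L)^M$. For all sufficiently small $\varepsilon>0$, the sequence above is admissible, and OMMD satisfies*

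$$\lim_{T\to\infty}\frac{\mathrm{Reg}_T^d}{S_T}=\frac{L}{8\sin^2(\omega/2)\,(1-\gamma/2)^2}\ge\frac{L\kappa W^2}{540}.$$

The proof is in App. H. In the limit, OMMD pays $(1-\gamma/2)^{-2}$ times as much as a learner that never leaves the origin. For $\alpha<1/L$, this factor increases strictly with $M$.

## 5 RELATED WORKS

### 5.1 DYNAMIC REGRET WITH MULTIPLE QUERIES

Dynamic regret goes back to Zinkevich (2003). Mokhtari et al. (2016) bounded it by the unsquared path length for strongly convex costs. Yang et al. (2016) obtained such a bound for smooth convex costs with interior minimizers. Their result needs no strong convexity, which is why we concentrate on $S_T$.

The squared path length and the use of multiple queries are due to Zhang et al. (2017). Their analysis was extended by [OMMD], Zhao & Zhang (2021), and Chang & Shahrampour (2021). Zhao et al. (2018) studied how far the number of queries can be reduced for strongly convex costs.

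Zhang et al. (2017) and Zhao & Zhang (2021) also treat costs with many minimizers. They redefine $S_T$ through a maximum over the sets of minimizers, so it charges for the motion of an entire set. That quantity can be large even when all costs share a minimizer. Our $S_T$ follows one sequence of minimizers. We know of no earlier minimax bound for this measure under windowed strong convexity.

### 5.2 TRACKING AND PERSISTENT EXCITATION

The closest work on degenerate costs is that of Chitour et al. (2021). For the flow $\dot x=-A(t)x$ with $A(t)\succeq0$ and $aI\preceq\int_t^{t+\tau}A\preceq bI$, they show that the worst decay rate has order $a/((1+b^2)\tau)$ in fixed dimension. They also determine the order of the worst $L_2$-gain. With $a=W/\kappa$ and $b=\tau=W$, their time scale is $\kappa W^2$. Thus, the factor $\kappa W^2$ in Theorem 2(a) and Proposition 7 is a discrete counterpart of a known phenomenon. Their work concerns this one linear flow. It does not address the growth in $M$, faster algorithms, or lower bounds for arbitrary learners.

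For strongly convex costs, Madden et al. (2021) proved a tracking-error lower bound of order $\sqrt\kappa$ times the drift, for methods that stay in the span of observed gradients. They matched it by running an accelerated method on a stale cost. Algorithm 2 borrows that idea, and adds the random block and the restarted mirror descent needed for a regret bound in $S_T$.

Several other ingredients have precedents. The averaging step is related to the Krasnoselskii–Mann iteration and to the Lookahead optimizer (M. Zhang et al., 2019). The cost in Theorem 3 is inspired by the example of Baillon (1978), in which a convex gradient flow travels far while making little progress. Splitting a hard problem between two functions is a device from distributed lower bounds (Arjevani & Shamir, 2015). Rotational invariance after conditioning on queries is used for quadratics by Simchowitz et al. (2018) and Braverman et al. (2020).

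## 6 CONCLUSION

We have studied dynamic regret when strong convexity holds only over windows of $W\ge2$ rounds. In high-dimensional Euclidean spaces with $\kappa\ge500$, extra queries to the current cost improve the minimax regret by at most a constant factor. In the worst case, periodic averaging improves on single-step mirror descent by a factor of order $W$, and one past gradient per round gains a further factor of order $\sqrt\kappa$. We have not determined the best dependence on $L_r$, or whether Theorem 4 holds for randomized learners against an oblivious adversary.

## A BASIC INEQUALITIES

Our algorithms use only gradients. In the upper bounds, we may therefore subtract constants so that $f_t(x_t^*)=0$ and $f_t\ge0$.

If $g\ge0$ is $L$-smooth, then

$$\|\nabla g(x)\|_*^2\le2Lg(x),\qquad\sqrt{g(y)}\le\sqrt{g(x)}+\sqrt{L/2}\,\|y-x\|. \tag{4}$$

The first inequality follows by minimizing the smoothness bound over $y$. The second follows by inserting the first into that bound. Equation 4 applies to $f_t$, and it applies to $D(\cdot,x)$ with $L_r$ in place of $L$.

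If $\Psi-r$ is affine and $z$ minimizes $\Psi$ over $\mathcal X$, then first-order optimality gives

$$\Psi(u)\ge\Psi(z)+D(u,z)\qquad\text{for all }u\in\mathcal X. \tag{5}$$

Finally, let $F\ge0$ be the average of $W$ consecutive costs, and let $y,u\in\mathcal X$. We expand $F(y)$ and $F(u)$ around the midpoint of $y$ and $u$ using strong convexity, and add the results. This gives

$$\|y-u\|^2\le\frac4\lambda\big(F(y)+F(u)\big). \tag{6}$$

## B PROOF OF LEMMA 1

Write $f=f_t$ and $u=x_t^*$. Consider one step from $y$ to $y'$, with $g=\nabla f(y)$. By equation 5, for all $v\in\mathcal X$,

$$\tfrac1L\langle g,y'-v\rangle\le D(v,y)-D(v,y')-D(y',y). \tag{7}$$

Taking $v=u$ and using $D(y',y)\ge\frac12\|y'-y\|^2$, we get

$$D(u,y')\le D(u,y)-\frac{\langle g,y-u\rangle}{L}+\frac{\|g\|_*^2}{2L^2}.$$

The function $f-f(y)-\langle g,\cdot-y\rangle$ is nonnegative and $L$-smooth, and its gradient at $u$ is $-g$. Equation 4 therefore gives $\langle g,y-u\rangle\ge f(y)+\|g\|_*^2/(2L)$. Hence $D(u,y')\le D(u,y)-f(y)/L$. Summing over the $M$ steps proves the first claim.

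Taking $v=y$ in equation 7 gives $\langle g,y'-y\rangle\le-L\|y'-y\|^2$. By smoothness, $f(y)-f(y')\ge\frac L2\|y'-y\|^2$. With $d_j=\|y_t^{j+1}-y_t^j\|$, it follows that $f(y_t^i)\ge\frac L2\sum_{j\ge i}d_j^2$. Thus $\pi_t\ge\frac12\sum_jj\,d_j^2$. By the Cauchy–Schwarz inequality,

$$\|x_t^+-x_t\|^2\le\Big(\sum_jd_j\Big)^2\le H_M\sum_jj\,d_j^2\le2H_M\pi_t.\qquad\square$$

## C PROOF OF THEOREM 2

### C.1 KEY LEMMA

**Lemma 8** *Suppose that $x_{t+1}=x_t^+$ for $a<t<b$. Put*

$$\rho=\sqrt{D(x_a^*,x_{a+1})},\quad p=\sum_{t=a+1}^b\|x_t^*-x_{t-1}^*\|,\quad q=\rho+\sqrt{L_r/2}\;p,\quad\Pi=\sum_{t=a+1}^b\pi_t .$$

*Then $D(x_b^*,x_b^+)\le q^2-\Pi$, and $D(x_b^*,x_t)\le q^2$ for $a<t\le b$. The regret in rounds $a+1,\dots,b$ is at most $L\Pi\le Lq^2$.*

*Proof.* Let $q_t$ and $\Pi_t$ be the values of $q$ and $\Pi$ when the sums stop at $t$. Suppose that $D(x_{t-1}^*,x_t)\le q_{t-1}^2-\Pi_{t-1}$, which is true for $t=a+1$. By equation 4,

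$$D(x_t^*,x_t)\le\Big(\sqrt{q_{t-1}^2-\Pi_{t-1}}+q_t-q_{t-1}\Big)^2\le q_t^2-\Pi_{t-1}.$$

Lemma 1 then gives $D(x_t^*,x_t^+)\le q_t^2-\Pi_t$. This completes the induction and proves the first claim.

Applying equation 4 once more gives $\sqrt{D(x_b^*,x_t)}\le q_{t-1}+(q-q_{t-1})=q$. The last claim follows from $f_t(x_t)\le L\pi_t$ and $D\ge0$. $\square$

### C.2 PROOF OF THE THEOREM

Consider a complete block $a+1,\dots,b=a+W$, where $W$ divides $a$, with the notation of Lemma 8. Let $z=x_{b+1}$, and put

$$\rho_+^2=D(x_b^*,z),\qquad\nu=\frac1W\sum_{t=a+1}^b\|z-x_t\|^2 .$$

Let $F$ be the average cost of the block. Equation 4 gives $f_t(z)\le2f_t(x_t)+L\|z-x_t\|^2$, so $F(z)\le L(2\Pi+\nu)$. Smoothness gives $F(x_b^*)\le Lp^2/2$. By equation 6 and the smoothness of $r$,

$$\rho_+^2\le2\kappa L_r(2\Pi+\nu)+\kappa L_rp^2. \tag{8}$$

For each algorithm, we now find $\Delta\ge\Pi/2$ and $B\ge8$ such that

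$$\rho_+^2\le q^2-\Delta,\qquad\rho_+^2\le B(\Delta+p^2/8). \tag{9}$$

*OMMD.* Here $z=x_b^+$. Lemma 1 gives $\nu\le W\sum_t\|x_t^+-x_t\|^2\le2WH_M\Pi$. By Lemma 8 and equation 8, equation 9 holds with $\Delta=\Pi$ and $B=8\kappa L_rWH_M$.

*Algorithm 1.* Here $z$ minimizes $\Psi(x)=\frac12D(x,x_b^+)+\frac1{2W}\sum_tD(x,x_t)$, and $\Psi-r$ is affine. Lemma 8 gives $\Psi(x_b^*)\le q^2-\Pi/2$. Strong convexity of $r$ gives $\Psi(z)\ge\nu/4$. By equations 5 and 8, equation 9 holds with $\Delta=\Pi/2+\nu/4$ and $B=8\kappa L_r$.

Put $\zeta=1+1/(2B)$. Young's inequality gives $q^2\le\zeta\rho^2+(B+\frac12)L_rp^2$. We add $1/(2B)$ times the second inequality in equation 9 to the first, and obtain

$$\Pi/4\le\Delta/2\le\zeta(\rho^2-\rho_+^2)+\tfrac98BL_rp^2 .$$

An incomplete final block satisfies the outer inequality with $\rho_+=0$, because $\Pi\le q^2$.

The value of $\rho$ in the first block is $0$, and $\rho_+$ is the value of $\rho$ in the next block. Also, the sum of $p^2$ over all blocks is at most $WS_T$. Summing over the blocks gives

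$$\mathrm{Reg}_T^d\le\tfrac92\,LBL_rWS_T .$$

Substituting the two values of $B$ proves both parts. $\square$

## D TOOLS FOR THE LOWER BOUNDS

We call the cost $\frac L2|x-x_t^*|^2$ *isotropic*. Fix an integer $N\ge1$, and suppose that $T\ge3N$ and $0<S\le T/(12N^2)$. Put

$$R=\lfloor T/(3N)\rfloor,\qquad\delta=\sqrt{S/(2NR)}.$$

Since $R\ge T/(6N)$, we have $N\delta\le1/2$. The adversary plays $R$ *episodes*, each with three parts.

1. In $N$ *hidden rounds*, the minimizer starts from the origin and moves by at most $\delta$ per round.
2. In one *test round*, the minimizer stays fixed and the cost is isotropic.
3. In $N$ *return rounds*, the costs are isotropic and the minimizer returns to the origin in equal steps.

Any remaining rounds have cost $\frac L2|x|^2$.

**Lemma 9** *Every such sequence has $x_t^*\in\mathcal X$ and $S_T\le S$. If $\mathbb E|x_t-x_t^*|^2\ge\mu(N\delta)^2$ in each test round, then $\mathbb E\,\mathrm{Reg}_T^d\ge\mu LNS/4$.*

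*Proof.* We have $|x_t^*|\le N\delta$ and $S_T\le2NR\delta^2=S$. The regret of every round is nonnegative, and the test rounds contribute at least $R\mu L(N\delta)^2/2=\mu LNS/4$. $\square$

In each application below, $N$ is at most a quarter of the lower limit on $T$ stated in the theorem. The hypotheses on $T$ and $S$ then imply those above.

**Lemma 10** *Let $n\ge2$ and $0<\theta\le\pi/(2n)$. Let $b_1,\dots,b_n$ be unit vectors in $\mathbb R^2$, each obtained by rotating the previous one through $\theta$. Then $\sum_jb_jb_j^\top\succeq\frac{n^3\theta^2}{20}I$.*

*Proof.* Choose axes so that $b_j$ has angle $\sigma_j=(j-\frac{n+1}2)\theta\in[-\frac\pi4,\frac\pi4]$. By symmetry, the matrix is diagonal. Its smaller entry is

$$\sum_j\sin^2\sigma_j\ge\frac8{\pi^2}\sum_j\sigma_j^2=\frac8{\pi^2}\cdot\frac{n(n^2-1)\theta^2}{12}\ge\frac{n^3\theta^2}{20}.\qquad\square$$

For $\kappa\ge500$, the angle $\omega$ in equation 3 satisfies $W\omega\le0.74<\pi/4$. Lemma 10 then gives, over any $W$ consecutive rounds,

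$$\frac1W\sum_tLa_ta_t^\top\succeq\frac{LW^2\omega^2}{20}I\succeq\lambda I. \tag{10}$$

## E PROOF OF THEOREM 3

### E.1 KEY LEMMA

We first construct a cost on which $M$ gradient steps rotate the iterate while barely shrinking it. Let

$$J=\lfloor\log_4M\rfloor\ge2,\qquad\phi=\omega/(J-1).$$

Since $W\ge3$, we have $J\phi\le2\omega\le1/2$. Let $b_\beta=-\mathrm ie^{\mathrm i\beta}$, so that $\langle b_\beta,\rho e^{\mathrm is}\rangle=\rho\sin(\beta-s)$. Write $(\cdot)_+$ and $(\cdot)_-$ for the positive and negative parts, and define

$$h(x)=\frac L4\sum_{j=1}^J2^{-j}\langle b_{j\phi},x\rangle_+^2 .$$

This function is convex, $(L/2)$-smooth, and positively homogeneous of degree two.

**Lemma 11** *Starting from $1\in\mathbb C$, $M$ gradient steps on $h$ with step size $1/L$ end at a point $(1-\eta)e^{\mathrm i\theta}$ with*

$$\omega\le\theta\le2\omega,\qquad0\le\eta\le\min\{1/2,\,160\omega^2/J\}.$$

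*All iterates have argument in $[0,\theta]$ and modulus at most $1$.*

*Proof.* Let $x$ have argument $s\in[0,J\phi]$, and put $\beta_j=(j\phi-s)_+\le1/2$. A gradient step multiplies $x$ by $1-\psi+\mathrm i\chi$, where

$$\psi=\sum_j2^{-j-1}\sin^2\beta_j,\qquad\chi=\sum_j2^{-j-1}\sin\beta_j\cos\beta_j\le\tfrac14 .$$

This multiplier is a convex combination of $1$ and the numbers $\cos\beta_j\,e^{\mathrm i\beta_j}$. Thus the modulus does not increase, and the new argument lies in $[s,J\phi]$. In particular, $\theta\le2\omega$.

The modulus is multiplied by at least $1-\psi$. The argument increases by an amount $\sigma\ge\arctan\chi\ge\frac34\chi$. Since $\tan\beta_j\le3/4$, we have $\psi\le\frac34\chi\le\sigma$.

Suppose that $(k-1)\phi\le s<k\phi$ with $k\le J-1$. Then

$$\psi\le2^{-k-1}\phi^2\sum_{l\ge0}(l+1)^22^{-l}=6\cdot2^{-k}\phi^2 .$$

The term $j=k+1$ has $\phi\le\beta_j\le1/2$, so $\sin\beta_j\cos\beta_j\ge0.8\phi$ and

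$$\chi\ge2^{-k}\phi/5. \tag{11}$$

Hence $\psi\le30\phi\chi$. If instead $s\ge(J-1)\phi$, only the term $j=J$ remains, and $\psi=\chi\tan\beta_J\le2\phi\chi$. In both cases, $\psi\le40\phi\sigma$.

We have $\eta\le\sum\psi$ and $\theta=\sum\sigma$, where the sums run over the $M$ steps. Therefore $\eta\le\theta\le1/2$ and $\eta\le40\phi\theta\le160\omega^2/J$.

Finally, suppose that $\theta<\omega=(J-1)\phi$. Then equation 11 applies at every step and gives $\sigma\ge0.3\cdot2^{-J}\phi$. Since $M\ge4^J$, we get $\theta\ge0.3\cdot2^J\phi\ge(J-1)\phi$, a contradiction. $\square$

### E.2 PROOF OF THE THEOREM

Define

$$g(x)=h(x)+\tfrac L8\langle b_0,x\rangle_+^2+\tfrac L8\langle b_\theta,x\rangle_-^2 .$$

This function is convex and $L$-smooth, and it is minimized at $0$. The two added terms and their gradients vanish at points with argument in $[0,\theta]$. Hence Lemma 11 also holds for $g$.

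Use the episodes of App. D with $N=\lceil J/(160\omega^2)\rceil$. In a hidden round $t$, set

$$x_t^*=x_{t-1}^*-\delta e^{\mathrm it\theta},\qquad f_t(x)=g\big(e^{-\mathrm it\theta}(x-x_t^*)\big).$$

*Admissibility.* Suppose that rounds $t$ and $t+1$ are both hidden, and let $b=b_{(t+1)\theta}$. Then $f_t$ contains the term $\frac L8\langle b,x-x_t^*\rangle_-^2$, and $f_{t+1}$ contains the term $\frac L8\langle b,x-x_{t+1}^*\rangle_+^2$. Since $x_{t+1}^*-x_t^*$ is orthogonal to $b$, these terms add up to a quadratic with Hessian $\frac L4bb^\top$.

If either round is isotropic, that round alone supplies such a quadratic. It can do so for both of the adjacent pairs to which it belongs.

The sum of $W$ consecutive costs is therefore a convex function plus a quadratic with Hessian $\frac L4\sum bb^\top$, summed over $W-1$ consecutive directions. By Lemma 10, the average cost is strongly convex with modulus at least

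$$\frac{L(W-1)^3\theta^2}{80W}\ge\frac{LW^2\omega^2}{270}=\lambda .$$

*Regret.* On an isotropic cost, the first step lands on the minimizer. Thus each episode starts with the learner and the minimizer both at the origin.

Suppose that $x_t-x_{t-1}^*=\rho e^{\mathrm it\theta}$ with $\rho\ge0$ at the start of a hidden round. By Lemma 11 and homogeneity,

$$x_{t+1}-x_t^*=(1-\eta)(\rho+\delta)e^{\mathrm i(t+1)\theta}.$$

All iterates have norm at most $2N\delta\le1$, so the constraint has no effect. Since $\eta\le1/2$ and $(N-1)\eta\le1$, the distance to the minimizer in the test round is

$$\delta\sum_{j=1}^N(1-\eta)^j\ge\frac\delta2\sum_{j=0}^{N-1}(1-j\eta)\ge\frac{N\delta}4 .$$

Lemma 9 gives $\mathrm{Reg}_T^d\ge LNS/64$. Finally, $N\ge\kappa W^2J/43200$ and $H_M/3\le J\le H_M$. $\square$

## F PROOF OF THEOREM 4

Set

$$m=\lfloor W/2\rfloor,\quad n=\lfloor\kappa/9\rfloor-1,\quad N=nm,\quad Q=mM,\quad k=\lceil\kappa\rceil Q,\quad\sin^2\vartheta=8/\kappa,$$

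with $\vartheta\in(0,\pi/2)$. Then $m\ge W/3$, $n\ge\kappa/18$, and $d\ge65k$.

We use the episodes of App. D, and split the hidden rounds into $n$ *phases* of $m$ rounds. The learner makes at most $Q$ queries per phase. The adversary will not depend on the learner's code, so we may condition on the learner's random bits. We write $P_V$ for the orthogonal projection onto a subspace $V$.

### F.1 CONSTRUCTION

The *record* consists of all queries and answers, together with some additional vectors that we disclose to the learner. Between phases, we maintain the following invariant.

> The current minimizer is $p+\rho w$. The record determines a subspace $K$, the point $p\in K$, and the number $\rho\ge0$. Given the record, $w$ is uniform on the unit sphere of $K^\perp$.

Each episode starts with $K=\{0\}$, $p=0$, $\rho=0$, and a fresh uniform $w$. A phase has three steps.

**Step 1.** Let $G=(K+\mathbb Rw)^\perp$. Draw a uniform unit vector $\xi\in G$, and then a uniform $(k-1)$-dimensional subspace $Z$ of $G\cap\xi^\perp$. Put

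$$v=\cos\vartheta\,w-\sin\vartheta\,\xi,\qquad e=\sin\vartheta\,w+\cos\vartheta\,\xi,\qquad V=\mathbb Rv\oplus Z .$$

Disclose $e$, and set $K'=K+\mathbb Re$ and $p'=p+\rho\sin\vartheta\,e$. The current minimizer equals $p'+\rho\cos\vartheta\,v$.

**Step 2.** For $m$ rounds, use the cost

$$f_t(x)=\tfrac L2|(I-P_V)(x-p')|^2,$$

and move the minimizer by $\delta v$ in each round. These points are minimizers because $v\in V$. At the end of the phase, the minimizer is $p'+\rho'v$, where $\rho'=\rho\cos\vartheta+m\delta$.

For each query $q_i$, disclose $P_Vq_i$. Since $P_Vp'=0$, this determines the answer to the query.

**Step 3.** Let $Y=\operatorname{span}_i\{P_Vq_i\}$, and disclose $P_Yv$. The new state is

$$K_{\rm new}=K'+\operatorname{span}_i\{q_i,P_Vq_i\},\qquad p_{\rm new}=p'+\rho'P_Yv,$$

$$\rho_{\rm new}=\rho'\,|v-P_Yv|,\qquad w_{\rm new}=\frac{v-P_Yv}{|v-P_Yv|}.$$

The dimension of $K$ never exceeds $n(2Q+1)\le k/3$. Hence $\dim G\ge64k$ in every phase.

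### F.2 KEY LEMMAS

**Lemma 12** *A phase preserves the invariant. Given the record at its start,*

$$\mathbb E\rho_{\rm new}\ge(1-9/\kappa)(\rho+m\delta).$$

*Proof.* The pair $(w,\xi)$ is a uniform orthonormal pair in $K^\perp$, and so is $(v,e)$. Given the record after Step 1, $V$ is therefore a uniform $k$-dimensional subspace of $K'^\perp$, and $v$ is a uniform unit vector in $V$.

The queries and disclosures in Step 2 are functions of that record and of $V$. Hence $v$ remains uniform in $V$ when we condition on $V$ and on the record after Step 2.

We next describe the conditional law of $V$. Let $\tilde Y$ and $\tilde K$ be defined like $Y$ and $K_{\rm new}$, using only the queries made so far. We claim that $V=\tilde Y\oplus V'$, where, given the record, $V'$ is a uniform subspace of $\tilde K^\perp$ of dimension $k-\dim\tilde Y$.

This holds before the first query. Suppose it holds before a query $q$, and let $q'=P_{\tilde K^\perp}q$. The only new information is $y=P_{V'}q'$. Write $V'=\mathbb Ry\oplus V''$ with $V''\perp y$. Since $q'-y\perp V'$, we also have $V''\perp q'$. Given $y$, the law of $V''$ is invariant under all orthogonal maps that fix $\tilde K$, $q'$, and $y$ pointwise. Thus $V''$ is uniform in the orthogonal complement of $\tilde K+\mathbb Rq'+\mathbb Ry$. This proves the claim by induction.

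After the last query, $V=Y\oplus V'$ with $V'$ uniform in $K_{\rm new}^\perp$. Since $\dim Y\le Q<k$, we have $v\notin Y$ almost surely. Given $V$ and the record, the law of $P_Yv$ depends only on $Y$, and $w_{\rm new}$ is uniform in $V'$ independently of $P_Yv$. So, given the record after Step 3, $w_{\rm new}$ is uniform in $K_{\rm new}^\perp$. This proves the invariant.

Finally, $\mathbb E|P_Yv|^2\le Q/k\le1/\kappa$. We also have $|v-P_Yv|\ge1-|P_Yv|^2$ and $\cos\vartheta\ge1-8/\kappa$. Hence

$$\mathbb E\rho_{\rm new}\ge(1-1/\kappa)(\rho\cos\vartheta+m\delta)\ge(1-9/\kappa)(\rho+m\delta).\qquad\square$$

**Lemma 13** *Let $V_0$ and $V$ be the subspaces of two consecutive phases of an episode. Conditionally on everything before the second phase, with probability at least $1-2e^{-k/2}$,*

$$(I-P_{V_0})+(I-P_V)\succeq\frac3\kappa I. \tag{12}$$

*Proof.* Use the notation $K,w,G,\xi,Z,v$ of the second phase. By the proof of Lemma 12, there is an orthogonal decomposition $V_0=Y\oplus\mathbb Rw\oplus V_1$ with $Y\subseteq K$, $V_1\subseteq G$, and $\dim V_1\le k$.

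The space $U=\mathbb R\xi\oplus Z$ is a uniform $k$-dimensional subspace of $G$. We may represent it as the range of a $(\dim G)\times k$ standard Gaussian matrix $A$.

We use the following bounds of Davidson & Szarek (2001, Theorem II.13). For an $l\times k$ standard Gaussian matrix and $s>0$, the largest singular value exceeds $\sqrt l+\sqrt k+s$ with probability at most $e^{-s^2/2}$. If $l\ge k$, the smallest singular value is below $\sqrt l-\sqrt k-s$ with probability at most $e^{-s^2/2}$.

Take $s=\sqrt k$. With probability at least $1-2e^{-k/2}$, the smallest singular value of $A$ is at least $6\sqrt k$, and the largest singular value of $P_{V_1}A$ is at most $3\sqrt k$. On this event, every $y\in U$ satisfies

$$|P_{V_0}y|=|P_{V_1}y|\le|y|/2 .$$

Now let $x=av+z\in V$ with $z\in Z$. Then $x=a\cos\vartheta\,w+y$, where $y=z-a\sin\vartheta\,\xi\in U$ and $|y|\ge\sin\vartheta\,|x|$. Since $w\in V_0$,

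$$\operatorname{dist}(x,V_0)^2=\operatorname{dist}(y,V_0)^2\ge\tfrac34|y|^2\ge\tfrac6\kappa|x|^2 .$$

Hence the operator norm $c$ of $P_{V_0}P_V$ satisfies $c\le\sqrt{1-6/\kappa}\le1-3/\kappa$.

For any $x\in\mathbb R^d$, put $\sigma=|P_{V_0}x|^2+|P_Vx|^2=\langle x,P_{V_0}x+P_Vx\rangle$. We have $|P_{V_0}x+P_Vx|^2\le(1+c)\sigma$. The Cauchy–Schwarz inequality then gives $\sigma\le(1+c)|x|^2$, which implies equation 12. $\square$

### F.3 PROOF OF THE THEOREM

We make one modification so that the sequence is always admissible. If the subspace drawn in Step 1 violates equation 12, the adversary *aborts*. It freezes the minimizer and uses isotropic costs for the remaining hidden rounds of the episode. By Lemma 13, an episode is aborted with probability at most $2ne^{-\kappa/2}\le1/16$.

*Admissibility.* Every cost is a convex, $L$-smooth least-squares function. Consider two rounds $t$ and $t+m$. Either one of them is isotropic, or they belong to consecutive phases of one episode and equation 12 holds. In both cases, their Hessians sum to at least $3\lambda I$.

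Any $W$ consecutive rounds contain $m$ disjoint pairs of this form. Their average Hessian is therefore at least $(3m/W)\lambda I\succeq\lambda I$.

*Regret.* First consider an episode of the unmodified process. After $n$ phases, we have $\rho\le N\delta$. By Lemma 12 and $9(n+1)\le\kappa$,

$$\mathbb E\rho\ge m\delta\sum_{j=1}^n\Big(1-\frac{9j}\kappa\Big)\ge\frac{N\delta}2 .$$

The decision $x_t$ in the test round is determined by the record. By the invariant, $\langle x_t-p,w\rangle\le0$ with conditional probability at least $1/2$. On that event, $|x_t-x_t^*|\ge\rho$. Therefore,

$$\mathbb E\min\{|x_t-x_t^*|^2,(N\delta)^2\}\ge\tfrac12\mathbb E\rho^2\ge(N\delta)^2/8 .$$

Couple the modified and unmodified episodes so that they agree unless the adversary aborts. The modified episode then satisfies

$$\mathbb E|x_t-x_t^*|^2\ge\Big(\frac18-\frac1{16}\Big)(N\delta)^2=\frac{(N\delta)^2}{16}.$$

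This holds conditionally on all earlier episodes. Since $N\ge\kappa W/54$, Lemma 9 gives $\mathbb E\,\mathrm{Reg}_T^d\ge LNS/64\ge L\kappa WS/3456$. $\square$

## G PROOF OF THEOREM 5

**Part (a).** Let $N=nW$ be the length of an epoch, and let $A_k=\|z_k-x_{(k-1)N}^*\|$. Let $P_k$ be the sum of $\|x_t^*-x_{t-1}^*\|$ over epoch $k$. Let $p_k$ be the same sum over the block of epoch $k-1$ that is drawn in epoch $k$. Put $P_0=p_1=0$.

For $k\ge2$, let $u$ be the last minimizer in the drawn block. Then $F(u)\le Lp_k^2/2$. By equations 2 and 6,

$$\|z_{k+1}-u\|^2\le4\kappa p_k^2+\frac{8\kappa L_r}{n^2}\|z_k-u\|^2\le4\kappa p_k^2+\tfrac14\|z_k-u\|^2 .$$

We also have $\|z_k-u\|\le A_k+P_{k-1}$ and $\|u-x_{kN}^*\|\le P_{k-1}+P_k$. Hence

$$A_{k+1}\le\tfrac12A_k+2\sqrt\kappa\,p_k+\tfrac32P_{k-1}+P_k .$$

This also holds for $k=1$, because $A_1=0$ and $A_2\le P_1$. Taking $\ell_2$ norms over $k$ gives $|A|\le4\sqrt\kappa\,|p|+5|P|$. Therefore,

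$$\sum_kA_k^2\le32\kappa\sum_kp_k^2+50\sum_kP_k^2 .$$

The Cauchy–Schwarz inequality gives $\sum_kP_k^2\le NS_T$. Each block is drawn after the epoch containing it has ended, so $\mathbb E\sum_kp_k^2\le(W/n)\,\mathbb ES_T$. Since $32\kappa\le n^2$, we obtain $\mathbb E\sum_kA_k^2\le51N\,\mathbb ES_T$.

By Lemma 8, the regret in epoch $k$ is at most $\frac12LL_r(A_k+P_k)^2\le LL_r(A_k^2+P_k^2)$. The total expected regret is thus at most $52LL_rN\,\mathbb ES_T$. The claim follows from $n\le7\sqrt{\kappa L_r}$.

**Part (b).** Use the episodes of App. D with $N=\lfloor1/\omega\rfloor\ge\sqrt\kappa W/33$. For each episode, draw an independent uniform sign $\sigma$. If round $t$ is its $j$-th hidden round, set

$$f_t(x)=\tfrac L2\langle a_t,x\rangle^2,\qquad x_t^*=\sigma\,\frac{j\delta}2\,\mathrm ia_t .$$

The minimizer moves by at most $\frac\delta2(1+N\omega)\le\delta$ per round. Every cost, including the isotropic ones, has Hessian at least $La_ta_t^\top$. By equation 10, the sequence is admissible.

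The costs before the test round do not depend on $\sigma$. In that round, the two possible minimizers are opposite points of norm $N\delta/2$. Thus $\mathbb E|x_t-x_t^*|^2\ge(N\delta)^2/4$. Lemma 9 gives $\mathbb E\,\mathrm{Reg}_T^d\ge LNS/16\ge L\sqrt\kappa WS/528$. $\square$

## H PROOF OF PROPOSITION 7

Admissibility follows from equation 10. Ignoring the constraint for now, the $M$ steps of round $t$ give

$$x_{t+1}=x_t+\gamma(\varepsilon-\langle a_t,x_t\rangle)a_t,\qquad0<\gamma<2 .$$

The complex number $\xi_t=x_t/(\varepsilon a_t)$ then satisfies

$$\xi_{t+1}=e^{-\mathrm i\omega}\big(\xi_t+\gamma(1-\operatorname{Re}\xi_t)\big).$$

The linear part of this real affine map has determinant $1-\gamma$ and trace $(2-\gamma)\cos\omega$. Since $|\det|<1$ and $|\operatorname{tr}|<1+\det$, both eigenvalues lie in the open unit disk. Hence $\xi_t$ converges to the fixed point $\xi$. All iterates, including the inner ones, have norm at most a constant times $\varepsilon$. So the constraint has no effect when $\varepsilon$ is small.

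Put $\sigma=1-\operatorname{Re}\xi$. The fixed-point equation is $\xi=\gamma\sigma/(e^{\mathrm i\omega}-1)$, and $\operatorname{Re}\frac1{e^{\mathrm i\omega}-1}=-\frac12$. Thus $1-\sigma=-\gamma\sigma/2$, which gives $\sigma=(1-\gamma/2)^{-1}$. It follows that

$$\frac{\mathrm{Reg}_T^d}{T}\to\frac{L\varepsilon^2\sigma^2}2,\qquad\frac{S_T}T\to4\varepsilon^2\sin^2(\omega/2).$$

The ratio of these limits is the stated value, and it is at least $L/(2\omega^2)=L\kappa W^2/540$. $\square$
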